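# FedRS: Optimal Federated Second-Order Optimization via Retiring Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

FLECS (Agafonov et al., 2022) proposed that workers send a $d\times m$ sketch of the Hessian and that the server keep all curvature information. We determine how many communication rounds this restriction costs on $M$-quasi-self-concordant objectives, a class that contains logistic and softmax regression.

From distance $R$, full Hessians give $\widetilde O((1+MR)^{2/3})$ rounds, and assembling them from sketches multiplies this by $d/m$. We show that **the two costs add**: a randomized method, FedRS, needs only
$$\widetilde O\big(d/m+(MR)^{2/3}\big)$$
rounds. The guarantee is global, holds for every sketch size and for arbitrarily heterogeneous data, and depends on accuracy and conditioning only through logarithms. In high dimension we prove a matching lower bound. There, the optimal number of rounds is attained while each worker uploads polylogarithmically many Hessians' worth of numbers over the whole run. We also prove that no deterministic method has this guarantee.

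## 1 Introduction

We study second-order methods for a powerful server connected to $n$ small devices. Together they solve
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\tfrac1n\textstyle\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$
where only worker $i$ has access to $f_i$. No similarity between the $f_i$ is assumed.

First-order methods for (1) send short messages, but their round counts grow polynomially with the condition number. Newton-type methods avoid this dependence by working with $d\times d$ matrices. FedNL [2] compresses these matrices, although each worker must still form and store them.

FLECS [1] removes that burden. A worker computes a gradient and $m\ll d$ Hessian-vector products, and keeps no state. However, the global rate proved in [1] is no better than that of gradient descent, and its condition-free local rate assumes that the Hessian approximations are already accurate.

Our goal is to find out how much of the global speed of Newton's method such workers can retain. We use the following model.

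**Definition 1.** In one *round*, the server broadcasts $w\in\mathbb R^d$ and $S\in\mathbb R^{d\times m}$, and worker $i$ returns $\nabla f_i(w)$ and $\nabla^2f_i(w)S$. Messages are real numbers. Computation on the server is exact and is not charged.

We consider $M$-quasi-self-concordant objectives with $\nabla^2F\preceq\Lambda I$ and $\|w_0-w^\star\|\le R$; see Section 4. For a target accuracy $\varepsilon$, put
$$N:=(1+MR)^{2/3},\qquad \kappa:=\Lambda R^2/\varepsilon .$$
The notation $\widetilde O,\widetilde\Omega$ hides logarithms of $d$, $N$, $\kappa$ and the inverse failure probability.

With full Hessians, $\widetilde O(N)$ steps suffice [7, 8]. In each step the Hessian may change by a constant factor in every direction, and reading it again takes $d/m$ rounds. This suggests that the complexity should be a product. We prove that it is a sum.

### 1.1 Contributions

- **Additive round complexity.** FedRS (**Fed**erated learning with **R**etiring **S**ketches) uses $\widetilde O(d/m+N)$ rounds (Theorem 1).
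- **Few Hessian-vector products in total.** With $m=\lceil d/N\rceil$, it uses $\widetilde O(N)$ rounds and $\widetilde O(d+N)$ products per worker. Full-Hessian methods use $\widetilde O(dN)$ products.
- **Adaptation to the spectrum.** The dimension in these bounds can be replaced by an effective dimension, which the method need not know.
- **Optimality.** For $d\ge(MR)^2$ and $\kappa\ge\mathrm{poly}(d)$, every randomized method needs $\widetilde\Omega(d/m+N)$ rounds (Theorem 2).
- **Randomness is necessary.** Deterministic methods can lose a factor $(d/m)^{1/3}$ (Theorem 3). This covers deterministic lazy Hessian schemes and sketches generated from a fixed seed.

**Table 1.** Rounds in the model of Definition 1.

| Method | Rounds |
|---|---|
| FLECS [1], for $\mu$-strongly convex $F$ | proved bound is at best $O((\Lambda/\mu)\log\kappa)$ |
| Accelerated gradient descent | $O(\sqrt\kappa)$ |
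| Cutting planes [23] | $\widetilde O(d)$ |
| Accelerated Newton [7, 8], assembled Hessians | $\widetilde O((d/m)N)$ |
| Any deterministic method (Theorem 3) | $\widetilde\Omega(\min\{d,(d/m)^{1/3}N\})$ |
| Any method, $d\ge(MR)^2$ (Theorem 2) | $\widetilde\Omega(d/m+N)$ |
| **FedRS (Theorem 1)** | $\widetilde O(d/m+N)$ |

**Organization.** Section 2 reviews earlier work and Section 3 describes the method. Section 4 states the guarantees, Section 5 applies them to logistic regression, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

*Federated Newton methods.* Following FedNL and FLECS, Bergou et al. [3] obtained a global $O(k^{-2})$ rate with compressed Hessians, using a $d\times d$ tracker on each worker. Agafonov et al. [4] name sketching as a direction for making accelerated second-order methods communication-efficient. For linear programming, Ghadiri et al. [24] pay a $d^2$ communication term only once, up to logarithms, using explicit access to the rows of the data.

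*Quasi-self-concordance.* This class was introduced by Bach [5]. Carmon et al. [7] obtained the exponent $2/3$ by Monteiro–Svaiter acceleration [9], with a lower bound for ball oracles. Doikov [8] obtained it with regularized Newton steps. Both methods solve systems with the full Hessian.

*Partial Hessian information.* Lazy methods [11] compute one Hessian per $\tau$ gradients, which corresponds to $\tau=d/m$ here. For convex functions with Lipschitz Hessian, Zhang et al. [12] showed that their complexity is $\widetilde\Theta(\tau+\tau^{1/7}\varepsilon^{-2/7})$, so a product remains. Block SR1 methods [13] have local rates governed by $m/d$. Globally accelerated quasi-Newton methods [14, 15] have bounds polynomial in $1/\varepsilon$. We know of no earlier additive bound at the accelerated rate for quasi-self-concordant functions.

*Tools.* We use Nesterov's estimate functions, the momentum damping of [10], subspace iteration [16] and Nyström preconditioning [17]. A log-determinant potential appears as in the online Newton step [18]. Inequality (7) below is due to Bach [6]. Our lower bounds adapt the Wishart argument of [19], hidden chains [20, 21], block chains [12] and the cutoff used in [22].

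The new ingredients are the affine minorants of Lemma 1 and the retirement rule built on them.

## 3 FedRS

Write $\|v\|_G^2=v^\top Gv$ and $D(z,u)=F(z)-F(u)-\langle\nabla F(u),z-u\rangle$.

FLECS stores old sketches to approximate the current Hessian. FedRS stores them as *lower bounds on $F$*, which remain valid however the Hessian changes later. The stored sketches define a metric $G_k$. An iteration has three parts.

1. **Worker step.** The workers sketch the $m$ leading directions of the Hessian, measured relative to $G_k$.
2. **Hessian approximation.** If the remaining curvature is small, the sketch is a good preconditioner for a regularized Newton step. Otherwise the server regularizes more strongly and learns that $F$ is strongly curved in $m$ directions.
3. **Iterate update.** Such a sketch is stored, which multiplies $\det G_k$ by at least $2^m$. Stored sketches that have become unsuitable are retired.

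### 3.1 Initialization

Set
$$\alpha=\frac1{128N},\qquad r=\frac{R}{2(1+MR)},\qquad \beta=\frac r\alpha,\qquad A_0=\frac1\Lambda .$$
Note that $Mr\le1/2$. The server keeps a strongly convex estimate function $\psi_k$, its minimizer $z_k$, and a set $\mathcal A$ of active sketches. Initially $\psi_0(z)=\frac12\|z-w_0\|^2+A_0F(w_0)$, $z_0=w_0$ and $\mathcal A=\emptyset$.

Additive constants in $\psi_k$ matter only in the analysis, so function values are never requested.

### 3.2 Worker Step

Workers answer the queries of Definition 1 and store nothing between rounds. They can process the columns of $S$ one at a time. The server chooses $S$, so the download is one vector and one $d\times m$ matrix, as in FLECS. Only the averages $\nabla F(w)$ and $\nabla^2F(w)S$ are used.

### 3.3 Hessian Approximation

The matrix $B$ below is the Direct update of [1], applied after a few power iterations.

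> **Algorithm 1: Sketched step**
>
> **Input:** a point $y$, a metric $G\succeq I$, $\bar\lambda>0$ and $p'\in(0,1)$.
>
> 1. Let $f(s)=F(y+G^{-1/2}s)$ and $\widehat H=\nabla^2f(0)+\bar\lambda I$.
> 2. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times m}$. With $q=\lceil\log_2(9d^5/p'^3)\rceil$, compute an orthonormal basis $U$ of the range of $\widehat H^q\Omega$.
> 3. Set $B=\widehat HU(U^\top\widehat HU)^{-1}U^\top\widehat H$ and $\sigma=\lambda_{\min}(U^\top\widehat HU)$.
> 4. Set $\lambda^\circ=\max\{\bar\lambda,\sigma/3\}$, $P=2B+13\lambda^\circ I$ and $\varphi(s)=f(s)+\frac{\lambda^\circ}2\|s\|^2$.
> 5. Starting from $s^0=0$, for $j=0,\dots,\lceil15\ln(8\|P\|/\lambda^\circ)\rceil$ compute
> $$s^{j+1}=\arg\min_{\|s\|\le r/3}\ \langle\nabla\varphi(s^j),s\rangle+\tfrac12\|s-s^j\|_P^2 .$$
> Let $s$ be the last point and $\nu\ge0$ its multiplier for the constraint $\frac12\|s\|^2\le\frac12(r/3)^2$.
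> 6. **Return** $u=y+G^{-1/2}s$, $\lambda=\lambda^\circ+\nu$, $S=G^{-1/2}U$, $g=\nabla F(u)$ and $Y=\nabla^2F(u)S$.

We call the step

- *long* if $\nu>0$;
- *full* if $\nu=0$ and $\lambda^\circ=\bar\lambda$;
- *curved* if $\nu=0$ and $\lambda^\circ>\bar\lambda$.

### 3.4 Iterate Update

Let $\phi$ be the Huber function: $\phi(t)=t^2/2$ for $0\le t\le\beta$, and $\phi(t)=\beta t-\beta^2/2$ for $t\ge\beta$. For $W\succeq0$, the function $z\mapsto\phi(\|z-u\|_W)$ is convex and continuously differentiable.

> **Algorithm 2: FedRS**
>
> **Input:** $w_0,M,R,\Lambda,\varepsilon,m$ and a failure probability $p$.
>
> For $k=0,1,\dots$:
>
> 1. If $A_k\ge R^2/\varepsilon$, **return** $w_k$.
> 2. Set $G_k=I+\sum_{i\in\mathcal A}W_i$, $\ y_k=(1-\alpha)w_k+\alpha z_k$ and $\bar\lambda_k=\frac{1-\alpha}{\alpha^2A_k}$.
> 3. Run Algorithm 1 on $\big(y_k,G_k,\bar\lambda_k,\frac p{(k+1)(k+2)}\big)$ to obtain $u_k,\lambda_k,S_k,g_k,Y_k$.
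> 4. Set $a_k=\frac1{\alpha\lambda_k}$, $\ A_{k+1}=A_k+a_k$ and $w_{k+1}=w_k+\frac{a_k}{\alpha A_{k+1}}(u_k-w_k)$.
> 5. Add $a_k[F(u_k)+\langle g_k,z-u_k\rangle]$ to the estimate function.
> 6. **Store.** If the step is curved, put $k$ in $\mathcal A$ and also add $\phi(\|z-u_k\|_{W_k})$, where
> $$W_k=\lambda_k^{-1}Y_k(S_k^\top Y_k)^{-1}Y_k^\top .$$
> 7. Let $z_{k+1}$ minimize the resulting function.
> 8. **Retire.** For every $i\in\mathcal A$ with $\|z_{k+1}-u_i\|_{W_i}>\beta/2$, remove $i$ from $\mathcal A$. Replace its Huber term by its tangent plane at $z_{k+1}$, *raised by $\beta^2/16$*. Call the result $\psi_{k+1}$.

**Complexity.** An iteration takes logarithmically many rounds. The server stores $O(dm)$ numbers per active sketch and a few $d\times d$ matrices, independently of $n$. Step 7 minimizes an explicit smooth, strongly convex function and needs no communication.

## 4 FedRS: Convergence Theory

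Both assumptions concern only the average $F$.

**Assumption 1.** $F$ is convex, twice continuously differentiable and $M$-quasi-self-concordant:
$$\nabla^2F(y)\preceq e^{M\|y-x\|}\nabla^2F(x)\quad\text{for all }x,y .$$

For $C^3$ functions this is equivalent to the usual condition $|\nabla^3F(x)[v,v,h]|\le M\|h\|\,v^\top\nabla^2F(x)v$. It holds with $M=L_2/\mu$ for every $\mu$-strongly convex function with $L_2$-Lipschitz Hessian.

**Assumption 2.** $F$ has a minimizer $w^\star$ with $\|w_0-w^\star\|\le R$. There is a matrix $\bar H$ with $\nabla^2F(w)\preceq\bar H\preceq\Lambda I$ for all $w$.

Let $F^\star=F(w^\star)$, and let $d_\varepsilon\le d$ be the number of eigenvalues of $\bar H$ above $16\varepsilon/R^2$. The method does not use $\bar H$. We assume $\kappa\ge1$, since otherwise $w_0$ is already accurate enough.

The first lemma says that a *linearized* gradient is the slope of a global minorant. A single Hessian-vector product therefore gives information about $F$ at every distance.

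**Lemma 1.** Let Assumption 1 hold, let $H=\nabla^2F(u)$, and let $M\|h\|\le1/2$. Then
$$D(z,u)\ge\langle Hh,z-u\rangle-3\|h\|_H^2\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$

**Lemma 2.** Let Assumptions 1 and 2 hold. Algorithm 1 takes $O(\log(2d/p')+\log(2+\Lambda/\bar\lambda))$ rounds. With probability at least $1-p'$, its output satisfies
$$\lambda\ge\bar\lambda,\qquad\|u-y\|_G\le \tfrac r3,\qquad\|u-y+\lambda^{-1}G^{-1}g\|_G\le\tfrac12\|u-y\|_G .\tag{3}$$
A long step has $\|u-y\|_G=r/3$. A curved step has
$$S^\top GS=I,\qquad S^\top\nabla^2F(u)S\succeq\lambda I.\tag{4}$$

**Lemma 3.** Let step $i$ be curved. For a point $z'$, let $\mathcal T$ be the tangent plane of $\phi(\|\cdot-u_i\|_{W_i})$ at $z'$. Then
$$a_iD(z,u_i)\ge\mathcal T(z)+\tfrac14\min\{\|z'-u_i\|_{W_i},\beta\}^2\qquad\text{for all }z.\tag{5}$$

Lemma 3 explains the design. The standard quadratic minorant of a quasi-self-concordant function keeps only a fraction of order $1/(1+MR)$ of the Hessian. For a stored sketch to double the metric, we need the larger fraction $\alpha\asymp(1+MR)^{-2/3}$.

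The Huber term provides this curvature, but only in a bounded zone, so it must be retired when $z_k$ approaches the edge. At that moment (5) has slack $\beta^2/16$. Raising the tangent plane turns this slack into progress, which limits the number of retirements.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $1\le m\le d$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm 2 returns $w$ with $F(w)-F^\star\le\varepsilon$ after
$$O\Big(\Big(\frac{d_\varepsilon}m+(1+MR)^{2/3}\Big)\log(2\kappa)\,\log\frac{2\kappa dN}{p}\Big)\tag{6}$$
rounds.

For the lower bounds, fix $d,m,M,R,\Lambda,\varepsilon$. A method *succeeds in $T$ rounds* if it uses at most $T$ rounds and, for every $F$ satisfying both assumptions, returns an $\varepsilon$-minimizer with probability at least $2/3$. Its queries may be arbitrary and adaptive, and it may also receive function values. Below, $c$ and $C$ are positive absolute constants.

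**Theorem 2.** Let $d\ge C$ and $\kappa\ge Cd^8$. If a randomized method succeeds in $T$ rounds, then:

(a) $T\ge c\,d/m$;

(b) $T\ge c\,(MR/\log^2d)^{2/3}$, provided that $d\ge(MR)^2$.

In this range, Theorems 1 and 2 determine the round complexity up to logarithms for every sketch size.

**Theorem 3.** Let $d\ge C$, $\kappa\ge Cd^8$ and $m\le d/2$. If a deterministic method succeeds in $T$ rounds, then
$$T\ge c\min\big\{d,\ (d/m)^{1/3}(MR/\log^2d)^{2/3}\big\}.$$

For example, let $d\asymp N^3$, $m\asymp N^2$ and $\kappa=Cd^8$. Then FedRS takes $\widetilde O(N)$ rounds, while every deterministic method needs $\widetilde\Omega(N^{4/3})$.

## 5 Example: Regularized Logistic Regression

The experiments in [1] concern the objective
$$F(w)=\frac1{n\,n_0}\sum_{i=1}^n\sum_{j=1}^{n_0}\log\big(1+e^{-b_{ij}x_{ij}^\top w}\big)+\frac\mu2\|w\|^2,\qquad b_{ij}\in\{\pm1\}.$$
It satisfies Assumption 1 with $M=\max_{i,j}\|x_{ij}\|$. If $\Sigma$ is the average of the matrices $x_{ij}x_{ij}^\top$, we may take $\bar H=\Sigma/4+\mu I$ and $\Lambda=M^2/4+\mu$. Let $d_\mu$ be the number of eigenvalues of $\Sigma$ above $4\mu$.

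**Corollary 1.** For every integer $t\ge1$, with probability at least $1-p$, restarted FedRS finds $w$ with $\|w-w^\star\|\le2^{-t}R$ in
$$O\Big(\Big[(MR)^{2/3}+\Big(1+\frac{d_\mu}m\Big)t\Big]\log^2\frac{2dNt\Lambda}{\mu p}\Big)$$
rounds.

This is global linear convergence with only logarithmic dependence on the condition number. It requires no initial Hessian approximation.

## 6 Conclusion

For quasi-self-concordant problems, limiting stateless workers to $m$ Hessian-vector products per round adds $\widetilde O(d/m)$ rounds to the accelerated Newton rate. This is optimal in high dimension and requires randomization.

Our results concern oracle complexity in exact arithmetic, and we report no experiments. We have not analyzed the entrywise compression that FLECS applies on top of sketching. Other open directions are adaptation to unknown $M$ and $R$, and the exact randomized complexity when $d<(MR)^2$.

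## Appendix A: Proofs

We use one standard identity throughout. If $H\succeq0$ and $S^\top HS$ is invertible, then $B=HS(S^\top HS)^{-1}S^\top H$ satisfies
$$x^\top(H-B)x=\min_c\|x-Sc\|_H^2 .$$
In particular, $0\preceq B\preceq H$.

### A.1 Proof of Lemma 1

Write $\Delta(v)=D(u+v,u)$, a nonnegative convex function of $v$. We have
$$D(x+v,x)=\int_0^1(1-t)\,v^\top\nabla^2F(x+tv)v\,dt .$$
So for every vector $e$ and every real $s$, Assumption 1 gives
$$D(u+se+v,\,u+se)\le \exp(M|s|\|e\|)\,\Delta(v),$$
with equality at $s=0$. The derivative of the left side at $s=0$ is $\langle\nabla\Delta(v)-Hv,e\rangle$. Hence
$$|\langle\nabla\Delta(v)-Hv,e\rangle|\le M\|e\|\,\Delta(v).\tag{7}$$

Now take $v=z-u$ and $\gamma=\nabla\Delta(v/2)$. Applying (7) with $v/2$ and $e=2h$ gives
$$\langle Hh,v\rangle\le\langle\gamma,2h\rangle+\Delta(v/2).$$
By convexity,
$$\Delta(v)\ge\Delta(v/2)+\langle\gamma,v/2\rangle,\qquad\Delta(2h)\ge\Delta(v/2)+\langle\gamma,2h-v/2\rangle .$$
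Adding these two inequalities, we obtain
$$\Delta(v)+\Delta(2h)\ge2\Delta(v/2)+\langle\gamma,2h\rangle\ge\langle Hh,v\rangle .$$
Finally, $2M\|h\|\le1$ implies $\Delta(2h)\le4\|h\|_H^2\int_0^1(1-t)\exp(t)\,dt\le3\|h\|_H^2$. ∎

### A.2 Proof of Lemma 2

**Quality of the sketch.** We first show that, with probability at least $1-p'$,
$$0\preceq\widehat H-B\preceq2\sigma I.\tag{8}$$
If $m=d$, then $B=\widehat H$, so assume $m<d$.

Work in an eigenbasis of $\widehat H$, with eigenvalues $\theta_1\ge\dots\ge\theta_d>0$. Split $\Omega$ into its first $m$ rows $\Omega_1$ and its remaining rows $\Omega_2$, and let $Z=\Omega_2\Omega_1^{-1}$.

By Markov's inequality, $\|\Omega_2\|^2\le2d^2/p'$ except with probability $p'/2$. Each row of $\Omega_1^{-1}$ has norm equal to the inverse distance from one column of $\Omega_1$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so it is below $p'/(2m)$ with probability at most $p'/(2m)$. Thus, with probability at least $1-p'$,
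$$1+\|Z\|^2\le1+\frac{2d^2}{p'}\cdot\frac{4m^3}{p'^2}\le2^q .$$

A nonzero vector in the range of $U$ has the form $x=\widehat H^q\omega$ with $\omega=(c,Zc)$. The moments $\mu_j=\omega^\top\widehat H^j\omega$ are log-convex in $j$. Therefore
$$\frac{x^\top\widehat Hx}{\|x\|^2}=\frac{\mu_{2q+1}}{\mu_{2q}}\ge\Big(\frac{\mu_{2q}}{\mu_0}\Big)^{1/(2q)}\ge\frac{\theta_m}{\sqrt2},$$
which gives $\sigma\ge\theta_m/\sqrt2$.

Let $x$ be a unit vector orthogonal to $U$. Then $\widehat H^qx$ is orthogonal to the range of $\Omega$, so it equals $(-Z^\top c,c)$ for some $c$. Here $\|c\|\le\theta_{m+1}^q$. By Jensen's inequality,
$$x^\top\widehat Hx\le\|\widehat H^qx\|^{1/q}\le\sqrt2\,\theta_{m+1}\le2\sigma .$$
Since $x^\top(\widehat H-B)x\le\|(I-UU^\top)x\|_{\widehat H}^2$ for every $x$, this proves (8).

**The inner iteration.** Let $H=\nabla^2f(0)$. Since $G\succeq I$ and $Mr\le1/2$, on the ball $\|s\|\le r/3$ we have
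$$\tfrac12H\preceq\nabla^2f(s)\preceq2H.$$
Using (8), $\sigma\le3\lambda^\circ$ and $\bar\lambda\le\lambda^\circ$, we obtain on this ball
$$\nabla^2\varphi\preceq2B+(4\sigma+\lambda^\circ)I\preceq P\preceq2H+15\lambda^\circ I\preceq15\nabla^2\varphi .$$

Step 5 is projected gradient descent in the $P$-norm, so it is a contraction with factor $\zeta=14/15$. If $s^\star$ is its fixed point, then $\|s^j-s^\star\|_P\le\zeta^j\|s^\star\|_P$.

At the last index $j$ we have $\zeta^j\le\lambda^\circ/(8\|P\|)\le1/2$. With $s=s^{j+1}$, it follows that
$$\|s-s^j\|_P\le2\zeta^j\|s^\star\|_P\le4\zeta^j\|s\|_P .$$
The optimality condition is $\nabla\varphi(s^j)+P(s-s^j)+\nu s=0$. Hence
$$\nabla f(s)+\lambda s=-(P-Q)(s-s^j),$$
where $Q$ is the average of $\nabla^2\varphi$ over $[s^j,s]$. Since $0\preceq P-Q\preceq P$,
$$\|\nabla f(s)+\lambda s\|\le\|P\|^{1/2}\|s-s^j\|_P\le4\zeta^j\|P\|\,\|s\|\le\tfrac\lambda2\|s\| .$$
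In the original coordinates this is the last inequality of (3). The first two hold by construction.

**The step types.** If $\nu>0$, complementary slackness gives $\|s\|=r/3$. In a curved step, $\sigma=3\lambda$ and $\bar\lambda<\lambda$, so
$$S^\top\nabla^2F(u)S=U^\top\nabla^2f(s)U\succeq\tfrac12(\sigma-\bar\lambda)I\succeq\lambda I .$$
Also $S^\top GS=U^\top U=I$.

**Rounds.** Steps 2 and 3 take $q+1$ rounds. Step 5 takes one round per index, and $\|P\|/\lambda^\circ\le2\Lambda/\bar\lambda+15$. Step 6 takes one round. ∎

### A.3 Proof of Lemma 3

Drop the index $i$ and put $H=\nabla^2F(u)$. Let $t=\|z'-u\|_W$ and $\bar t=\min\{t,\beta\}$. If $t=0$, then $\mathcal T=0$ and the claim is clear.

Otherwise let $v=(\bar t/t)(z'-u)$. Then $\|v\|_W=\bar t$ and
$$\mathcal T(z)=\langle Wv,z-u\rangle-\bar t^2/2 .$$
Choose $h=\alpha S(S^\top Y)^{-1}Y^\top v$. Since $Y=HS$ and $a=1/(\alpha\lambda)$,
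$$aHh=Wv,\qquad\|h\|_H^2=\alpha^2\lambda\bar t^2 .$$
The vector $h$ lies in the range of $S$, so (4) gives $\|h\|_H^2\ge\lambda\|h\|_G^2\ge\lambda\|h\|^2$. Thus $\|h\|\le\alpha\bar t\le r$, and Lemma 1 applies:
$$aD(z,u)\ge\langle Wv,z-u\rangle-3\alpha\bar t^2=\mathcal T(z)+(\tfrac12-3\alpha)\bar t^2 .$$
As $\alpha\le1/128$, this proves (5). ∎

### A.4 Proof of Theorem 1

Each call to Algorithm 1 uses fresh randomness, and the failure probabilities sum to at most $p$. We work on the event that Lemma 2 holds in every call.

The inequality $\lambda_k\ge\bar\lambda_k$ is equivalent to
$$b_k:=\frac{1-\alpha}\alpha\,a_k\le A_k,\tag{9}$$
and equality holds in a full step. Hence $A_{k+1}\le A_k/(1-\alpha)$, and $A_k\le2R^2/\varepsilon$ throughout the run.

**Step 1: the estimate function is valid.** We can write
$$\psi_k(z)=\psi_0(z)+\sum_{i<k}\Big(a_i[F(u_i)+\langle g_i,z-u_i\rangle]+c_i(z)\Big),$$
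where each $c_i$ is zero, a Huber term, or a raised tangent plane.

In all three cases $c_i(z)\le a_iD(z,u_i)$. For a Huber term, apply Lemma 3 with $z'=z$. For a raised plane, apply it at the point of retirement, where the last term of (5) is at least $\beta^2/16$. Therefore $\psi_k\le\psi_0+(A_k-A_0)F$.

Define $E_k=\min\psi_k-A_kF(w_k)$, so that $E_0=0$. Evaluating the last inequality at $w^\star$ and using $F(w_0)-F^\star\le\Lambda R^2/2$ gives
$$A_k\big(F(w_k)-F^\star\big)+E_k\le R^2.\tag{10}$$

**Step 2: movement and retirement both increase $E_k$.** Let $e_k$ be the number of sketches retired in iteration $k$. We claim that
$$E_{k+1}\ge E_k+\frac3{8\alpha^2}\|u_k-y_k\|_{G_k}^2+\frac{\beta^2}{16}e_k .\tag{11}$$
We omit the index $k$ on $A,a,b,u,y,g,G,\lambda$.

At the start of the iteration, every active $i$ satisfies $\|z_k-u_i\|_{W_i}\le\beta/2$ and $W_i\preceq G$. So if $\|z-z_k\|_G\le\beta/2$, all active terms are in their quadratic range at $z$, and
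$$\psi_k(z)=\min\psi_k+\tfrac12\|z-z_k\|_G^2,\qquad\nabla\psi_k(z)=G(z-z_k).$$
By (3),
$$\|aG^{-1}g\|_G\le a\cdot\tfrac32\lambda\cdot\tfrac r3=\beta/2 .$$
Hence $z_k-aG^{-1}g$ is a stationary point of the convex function obtained in step 5 of Algorithm 2. The minimum of that function is therefore
$$V=E_k+AF(w_k)+aF(u)+a\langle g,z_k-u\rangle-\tfrac{a^2}2\|g\|_{G^{-1}}^2 .$$

Split $A=(A-b)+b$, and use $F(w_k)\ge F(u)+\langle g,w_k-u\rangle$ on the second part. Since $a+b=a/\alpha$ and $bw_k+az_k=(a/\alpha)y$,
$$V\ge E_k+\Big[(A-b)F(w_k)+\tfrac a\alpha F(u)\Big]+\Big[\tfrac a\alpha\langle g,y-u\rangle-\tfrac{a^2}2\|g\|_{G^{-1}}^2\Big].$$
By (9) and convexity, the first bracket is at least $A_{k+1}F(w_{k+1})$. The second bracket equals
$$\frac1{2\alpha^2}\Big(\|u-y\|_G^2-\|u-y+\lambda^{-1}G^{-1}g\|_G^2\Big),$$
which is at least $\frac3{8\alpha^2}\|u-y\|_G^2$ by (3).

Step 6 adds a nonnegative function, so it cannot lower the minimum. Step 8 preserves convexity and the gradient at $z_{k+1}$. Thus $z_{k+1}$ remains the minimizer, and the minimum rises by exactly $e_k\beta^2/16$. This proves (11).

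In particular $E_k\ge0$. By (10), the output is $\varepsilon$-accurate when the method stops.

**Step 3: counting full steps, long steps and retirements.** Consider any initial segment of the run. Let $K_{\rm full},K_{\rm long},K_{\rm curv}$ count its steps of each type, and let $K_{\rm ret}$ count its retirements. Put $L=\ln(2\kappa)$.

A full step multiplies $A_k$ by $1/(1-\alpha)\ge e^\alpha$, and $A_k/A_0\le2\kappa$. So
$$K_{\rm full}\le128NL .$$
By (11), each long step adds at least $\beta^2/24$ to $E_k$, and each retirement adds $\beta^2/16$. By (10), $E_k\le R^2$. Since $R/r=2N^{3/2}$,
$$K_{\rm long}+K_{\rm ret}\le\frac{24R^2}{\beta^2}=96\alpha^2N^3\le N.\tag{12}$$

**Step 4: counting curved steps.** We follow $\ln\det G$, where $G=I+\sum_{i\in\mathcal A}W_i$. We have $W_i\preceq\nabla^2F(u_i)/\lambda_i\preceq\alpha a_i\bar H$. Therefore, at all times,
$$I\preceq G\preceq I+\frac{R^2}{64\varepsilon}\bar H\preceq2\kappa I.\tag{13}$$

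*Storing a sketch.* By (4), $G^{1/2}S$ has orthonormal columns, and $S^\top WS=S^\top Y/\lambda\succeq I$. So $G^{-1/2}WG^{-1/2}$ has $m$ eigenvalues of size at least one, and $\ln\det G$ increases by at least $m\ln2$.

*Retiring a sketch.* The matrix $W$ has rank $m$, and $G-W\succeq I$. So $\ln\det G$ decreases by at most $m\ln(1+\|W\|)\le mL$.

*The final matrix.* At most $mK_{\rm curv}$ eigenvalues of $G$ differ from one. By (13) and the definition of $d_\varepsilon$, at most $d_\varepsilon$ of them exceed $5/4$, and none exceeds $2\kappa$.

Combining these three facts,
$$mK_{\rm curv}\ln2-mK_{\rm ret}L\le\ln\det G\le d_\varepsilon L+mK_{\rm curv}\ln\tfrac54 .$$
Since $\ln(8/5)>1/3$, (12) gives $K_{\rm curv}\le3L(d_\varepsilon/m+N)$.

The method therefore stops after $O((d_\varepsilon/m+N)L)$ iterations. In each of them $\bar\lambda_k\ge1/A_k\ge\varepsilon/R^2$, so $\Lambda/\bar\lambda_k\le\kappa$. By Lemma 2, each iteration takes $O(\log(2\kappa dN/p))$ rounds. This proves (6). ∎

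### A.5 Proof of Corollary 1

In stage $j=0,\dots,t-1$, run FedRS from the previous output with radius $R_j=2^{-j}R$, accuracy $\mu R_j^2/8$ and failure probability $p/t$. By strong convexity, the new output is within $R_j/2$ of $w^\star$.

In every stage $\kappa=8\Lambda/\mu$. The eigenvalue threshold is $2\mu$, so $d_\varepsilon=d_\mu$. It remains to sum (6), using $\sum_j(1+MR_j)^{2/3}\le t+3(MR)^{2/3}$. ∎

### A.6 Proof of Theorem 2(a)

In all lower bounds, every worker holds $f_i=F$ and $w_0=0$. By rescaling arguments and values, it suffices to build instances with parameters $M_0,R_0,\Lambda_0,\varepsilon_0$ such that
$$M_0R_0\le MR,\qquad\Lambda_0R_0^2/\varepsilon_0\le\kappa .$$

Call $XX^\top$ *Wishart of order $j$* if $X$ is a $j\times j$ standard Gaussian matrix. Let $H$ be Wishart of order $d$, and let
$$F(w)=\tfrac12w^\top Hw-\langle e_1,w\rangle,$$
where $e_1$ is the first coordinate vector. Then $M_0=0$.

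Each diagonal entry of $H^{-1}$ is distributed as $1/\mathcal N(0,1)^2$. By a union bound and Markov's inequality, with probability at least $0.98$,
$$\|w^\star\|\le\operatorname{tr}H^{-1}\le10^4d^3=:R_0,\qquad\|H\|\le\operatorname{tr}H\le100d^2=:\Lambda_0 .$$
Set $\varepsilon_0=1/20$. Then $\Lambda_0R_0^2/\varepsilon_0=O(d^8)$.

A round can be simulated by $m+1$ products with $H$. Count the output as one more query, so that there are $k=T(m+1)+1$ products. Suppose that $k\le d/200$. We may assume that the queries are orthonormal. Let $V_t$ be the span of the first $t$ of them. For $y\perp V_t$, write
$$\min_{v\in V_t}F(v+y)=-\tfrac12\Xi_t-\langle b_t,y\rangle+\tfrac12y^\top H_ty ,$$
where $H_t$ is the Schur complement. The past replies determine $\Xi_t$, $b_t$ and $H-(0\oplus H_t)$.

We show by induction that, given the past, $H_t$ is Wishart of order $j=d-t$. By rotational invariance, we may take the next query as the first basis vector of $V_t^\perp$. Its reply reveals exactly the first column of $H_t$. By Bartlett's decomposition, this column is $(\chi^2,\chi\gamma)$, where $\chi^2$ is chi-squared with $j$ degrees of freedom and $\gamma\sim\mathcal N(0,I_{j-1})$. The new Schur complement is Wishart of order $j-1$, and these three objects are independent. This completes the induction.

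Write $b_t=(b',b'')$ with $b'\in\mathbb R$. Eliminating the first coordinate gives
$$\Xi_{t+1}=\Xi_t+b'^2/\chi^2,\qquad b_{t+1}=b''-b'\gamma/\chi .$$
Since $\mathbb E\chi^{-2}=1/(j-2)$, both $\Xi_t$ and $\|b_t\|^2$ have conditional expected increment $b'^2/(j-2)$. This is at most $\|b_t\|^2/(j-2)$. Therefore
$$\mathbb E\,\Xi_k=\mathbb E\|b_k\|^2-1\le\prod_{t<k}\frac{d-t-1}{d-t-2}-1=\frac k{d-k-1}\le\frac1{100}.$$

So $\Xi_k\le1/8$ with probability at least $0.92$. Also $-2F^\star=(H^{-1})_{11}\ge1/4$ with probability at least $0.95$. The output lies in $V_k$, so its error is at least $1/16>\varepsilon_0$ with probability at least $0.87$.

A successful method would have error at most $\varepsilon_0$ with probability at least $0.98\cdot\frac23$, a contradiction. Hence $T(m+1)+1>d/200$, which gives $T\ge d/(800m)$ for $d\ge400$. ∎

### A.7 A Quasi-Self-Concordant Chain

The remaining two proofs share one construction. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\ell\ge1$ and $x$ in any Euclidean space, define
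$$\Phi_\ell(x)=\tfrac12\int_0^{\|x\|^2}\big(e^{\ell\vartheta(s)}-1\big)\,ds,\qquad \mathcal E(x)=e^{\ell\vartheta(\|x\|^2)} .$$
Then
$$\nabla\Phi_\ell=(\mathcal E-1)x,\qquad\nabla^2\Phi_\ell=(\mathcal E-1)I+2\ell\vartheta'(\|x\|^2)\,\mathcal E\,xx^\top .\tag{14}$$
Thus $\Phi_\ell$ is convex, vanishes on the unit ball, and is at least $e^\ell-1$ for $\|x\|\ge2$. Its Hessian has norm $O(\ell e^\ell)$.

The third derivative vanishes unless $1\le\|x\|^2\le2$, and has norm $O(\ell^2\mathcal E)$. Consequently, with a constant independent of the dimension,
$$|\nabla^3\Phi_\ell[v,v,h]|\le O(\ell^2)\,\|h\|\,\big(v^\top\nabla^2\Phi_\ell v+\|v\|^2\big).\tag{15}$$

Take $\ell=\ln(20d^3)$. Let $K\le d$ be a multiple of $J$, and split $\{1,\dots,K\}$ into consecutive blocks $\mathcal I$ of length $J$. For orthonormal vectors $v_1,\dots,v_K$, put
$$\xi_0=3K/\sqrt J,\qquad\xi_i=\langle v_i,w\rangle,\qquad\delta_i=\xi_{i-1}-\xi_i,\qquad\Psi(w)=\sum_{\mathcal I}\Phi_\ell\big((\delta_i)_{i\in\mathcal I}\big).$$
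We need three properties.

1. The linear part of $w\mapsto\delta$ has norm at most $2$. So $\Psi$ satisfies (15), and $\|\nabla^2\Psi\|=O(\ell e^\ell)$ and $\|\nabla^3\Psi\|=O(\ell^2e^\ell)$.
2. Both $\Psi$ and $\nabla\Psi$ vanish at $\bar w=\xi_0\sum_iv_i$. This point has norm $R_0:=3K^{3/2}/\sqrt J\ge1$.
3. If $\xi_K\le\xi_0/3$, then $\Psi(w)\ge2R_0^2$. Indeed, $\sum_i\delta_i\ge2K/\sqrt J$, so some block has sum at least $2\sqrt J$ and hence norm at least $2$. That block contributes at least $e^\ell-1\ge2R_0^2$.

Each objective below satisfies $F(w)\ge\frac12\|w\|^2$ and $F(\bar w)=R_0^2/2$. Thus $\|w^\star\|\le R_0$. We set $\varepsilon_0=R_0^2$, so a point with $F(w)\ge2R_0^2$ is not an $\varepsilon_0$-minimizer.

### A.8 Proof of Theorem 2(b)

Take $J=1$ and $K=\lfloor c_1(MR/\log^2d)^{2/3}\rfloor$, with a small absolute constant $c_1$. If $K=0$, the claim follows from part (a), which gives $T\ge1$. Otherwise define
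$$F(w)=\eta(w)\Psi(w)+\tfrac12\|w\|^2+R_0^2\,\Phi_{2\ell}(w/R_0),\qquad\eta(w)=1-\vartheta\Big(\frac{\|w\|^2}{4R_0^2}\Big).$$

**The instance is admissible.** For $\|w\|\le2R_0$ we have $\eta=1$. There $\nabla^2F\succeq I$, and (15) gives the third-derivative form of Assumption 1 with constant $O(\ell^2)$.

For $\|w\|\ge2R_0$, the last two terms of $F$ together have constant Hessian $e^{2\ell}I$. The function $\eta$ is supported in the ball of radius $\sqrt8R_0$, and its $j$-th derivative is $O(R_0^{-j})$. On this ball, properties 1 and 2 give $\Psi=O(\ell e^\ell R_0^2)$ and $\|\nabla\Psi\|=O(\ell e^\ell R_0)$.

By the product rule, the second and third derivatives of $\eta\Psi$ have norm $O(\ell^2e^\ell)$. This is at most $e^{2\ell}/2$ for large $d$. So in the outer region $\nabla^2F\succeq\frac12e^{2\ell}I$, and the third-derivative condition holds with constant $1$.

Hence $M_0R_0=O(\ell^2K^{3/2})\le MR$ when $c_1$ is small. Also $\Lambda_0R_0^2/\varepsilon_0=O(\ell e^{2\ell})\le\kappa$.

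**The instance is hard.** Draw $(v_1,\dots,v_K)$ uniformly among orthonormal systems, and suppose that $T\le K-1$. Pad the run to $K-1$ queries $x_1,\dots,x_{K-1}$, and call its output $x_K$.

Consider a simulated run in which round $t$ is answered using only the first $t$ terms of $\Psi$. In this run, $x_t$ depends only on the random seed and on $v_1,\dots,v_{t-1}$. Given these, each $v_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Concentration on the sphere gives
$$\Pr\big[\|x_t\|\le3R_0\text{ and }|\langle v_i,x_t\rangle|>\tfrac13\big]\le2\exp\Big(-\frac{d-K}{162R_0^2}\Big).$$
Since $d\ge(MR)^2$, we have $R_0^2=9K^3\le9c_1^3d/\log^4d$. So with probability at least $0.9$, none of these at most $K^2$ events occurs.

In that case, consider any query $x_t$. If $\|x_t\|>3R_0$, then $\eta$ vanishes near $x_t$. Otherwise $|\delta_i(x_t)|\le2/3$ for all $i>t$, so the omitted terms vanish near $x_t$. By induction on $t$, the simulated and true runs coincide.

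If the output has norm at least $2R_0$, then $F(x_K)\ge2R_0^2$. Otherwise $\eta(x_K)=1$ and $\xi_K\le1/3$, so property 3 gives the same bound. Averaging over the $v_i$ yields a fixed instance on which the method fails with probability at least $0.9$. Therefore $T\ge K$. ∎

### A.9 Proof of Theorem 3

Let $J=\lfloor d/(2m)\rfloor\ge d/(4m)$ and, for a small absolute constant $c_1\le1/4$, let
$$K_0=c_1\min\big\{d,\ (d/m)^{1/3}(MR/\log^2d)^{2/3}\big\}.$$
If $K_0\le2J$, the claim follows from Theorem 2(a). Otherwise put $K=J\lfloor K_0/J\rfloor\ge K_0/2$ and $F=\Psi+\frac12\|\cdot\|^2$. By property 1,
$$M_0R_0=O(\ell^2K^{3/2}/\sqrt J)\le MR,\qquad\Lambda_0R_0^2/\varepsilon_0=O(\ell e^\ell)\le\kappa .$$

Suppose that $T\le K-1$, and pad the run to $K-1$ queries $(x_t,S_t)$. Treat the output as $x_K$, with $S_K=0$. After seeing query $t$, choose a unit vector $v_t$ orthogonal to

- the vectors $v_1,\dots,v_{t-1}$;
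- the points $x_1,\dots,x_t$;
- the columns of every $S_{t'}$ with $t'\le t$ in the same block as $t$.

There are at most $2K-1+Jm<d$ constraints, so such a vector exists.

We check that the true reply in round $t$ depends only on $v_1,\dots,v_t$. Since $v_i\perp x_t$ for $i\ge t$, we have $\delta_i(x_t)=0$ for $i>t$. So blocks after the one containing $t$ contribute nothing.

Within the block of $t$, every $i>t$ also satisfies $(v_{i-1}-v_i)^\top S_t=0$. By (14), the gradient of this block and its Hessian products have zero coordinates at all $i>t$. Their remaining coordinates, the value of the block, and all earlier blocks involve only $v_1,\dots,v_t$.

The replies can therefore be given as the run proceeds, and they agree with the final function $F$. The output has $\xi_K=0$, so $F(x_K)\ge2R_0^2$ by property 3, and the method fails. Hence $T\ge K$. ∎
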